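\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Tight Bounds for Classification Error Mismatches with Constrained Bayes Error and Constrained Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Eminyan, Schl\"uter and Ney found the tight relation between the Kullback--Leibler divergence and the classification error mismatch when the Bayes error is at most $t$. Their decision rule maximizes the model exactly, which a sequence recognizer usually cannot afford. We determine how much of their bound can be kept by a decoder that evaluates a black-box autoregressive model $k$ times per position. Errors are counted per sequence, $t\le1/3$, and optimality refers to the worst case for long sequences. For deterministic decoders, we obtain the exact bound for all mismatches up to $1-2t$, and beam search attains it. It vanishes up to mismatch $t/k$ and, for $k\ge2$, equals the bound for exact search from $2t/(k-1)$ on. Over the same range, for $k=1$ and all $k\ge5$, the optimal mismatch of randomized decoders is exactly half that of beam search with width $2k-1$. If the model is exact, the randomized optimum is $t/(4k-2)$ for every $k$, and a mismatch $\delta\le t$ costs $1+t^2/(4\delta)+O(t)$ evaluations per position on average over the observations.
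\end{abstract}

\section{Introduction \& Related Work}

A classifier built from an estimated distribution can make more errors than the Bayes decision rule. The difference is called the classification error mismatch. Ney related it to training criteria in \cite{ney}, and its tight relation to the Kullback--Leibler (KL) divergence was established in \cite{nussbaum,schlueter}. Motivated by speech recognition, Yang et al.\ \cite{yang} refined this relation for tasks whose Bayes error is at most $t$. They applied the result to sequences in \cite{yang2}.

All these bounds assume that the best class under the model is found. For sequences, this maximization is normally replaced by beam search \cite{lowerre}, so search errors occur in addition to model errors \cite{stahlberg}. Trauger and Tewari \cite{trauger} showed that exact decoding can need exponentially many model evaluations. On the other hand, probable sequences are easy to find. De la Higuera and Oncina \cite{higuera} find the best string of a probabilistic automaton in time polynomial in its inverse probability, and Cooper et al.\ \cite{cooper} give a survival guarantee for probable paths in beam search. He et al.\ \cite{he} bound the regret of a sampled beam search with a reward model, assuming that the optimal prefix leads at every position. Randomized beams have been used for sampling in \cite{kool}. These works do not determine the best error guarantee for a given search effort.

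The constraint of \cite{yang} is well suited to this question, since a low Bayes error means that most observations have one very probable sequence. We therefore ask how far the bound of \cite{yang} extends to decoders with $k$ model evaluations per position. We count sequence errors, assume $t\le1/3$, and treat the model as a black box. Our guarantees hold for every sequence length, and the matching examples hold for long sequences.
\begin{itemize}
\item For mismatches up to $1-2t$, beam search is optimal among all deterministic decoders, and we give its exact bound. For $k\ge2$, the bound of \cite{yang} extends down to mismatch $2t/(k-1)$ and no further.
\item Over the same range, the best randomized decoder has half the mismatch of beam search with width $2k-1$. We prove this for $k=1$ and $k\ge5$, and for every $k$ when the model is exact.
\item For exact models, the average effort needed for mismatch $\delta\le t$ is $1+t^2/(4\delta)+O(t)$.
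\end{itemize}

The proofs borrow the Donsker--Varadhan variational inequality, Yao's averaging argument \cite{yao}, and the tree-based rounding of Crisan and Lyons \cite{crisan} (see also \cite{srinivasan}). The rule that resolves near-ties has the form of Vovk's substitution step \cite{vovk}, and a factor of two from randomizing at ties is familiar from online prediction \cite{littlestone}. What is new here is the exact dependence on the search effort.

Section~\ref{sec:def} defines the problem, and Section~\ref{sec:kl} reduces the bounds to a condition on single observations. Sections~\ref{sec:det} and~\ref{sec:rand} treat deterministic and randomized decoders. Section~\ref{sec:avg} treats the average effort.

\section{Classification Error Mismatch with Constrained Search}\label{sec:def}

The classes are sequences $c\in\mathcal V^N$ over a finite vocabulary $\mathcal V\supseteq\{0,1\}$. The observation $x$ ranges over a discrete set with at least three elements. The true distribution is $pr(c,x)$. A model consists of $q(x)$ and a next-symbol distribution $q(\cdot|w,x)$ for every prefix $w$ of length less than $N$. Products of these probabilities give $q(w|x)$ and $q(c|x)$. Logarithms are natural, and
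\[
D:=\sum_{x,c}pr(c,x)\log\frac{pr(c,x)}{q(c,x)}.
\]

A \emph{decoder} receives $x$, makes queries, and outputs a class. A query names any prefix $w$ and returns the whole distribution $q(\cdot|w,x)$. Queries may be adaptive, and all other computation is free. The decoder has \emph{budget} $\kappa$ if its expected number of queries is at most $\kappa N$ for every model and observation.

Beam search of width $k$ keeps, at each length, the $k$ most probable extensions of the prefixes kept before. It outputs the most probable complete sequence that it has kept. Its budget is $k$.

Let $c_*^x$ maximize $pr(c|x)$, and let $\pi(c|x)$ be the probability that the decoder outputs $c$. The Bayes error and the local and global mismatches are
\begin{gather*}
E_*:=\sum_xpr(x)\big(1-pr(c_*^x|x)\big),\\
\Delta(x):=pr(c_*^x|x)-\sum_c\pi(c|x)\,pr(c|x),\qquad
\Delta:=\sum_xpr(x)\Delta(x).
\end{gather*}
Throughout, $0<t\le1/3$. For exact maximization of $q$ and $E_*\le t$, the tight bound of \cite{yang} is
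\begin{equation}\label{eq:yang}
D\ge h(\Delta),\qquad
h(\delta):=\begin{cases}(\delta+2t)B\big(\frac{\delta}{\delta+2t}\big),&\delta\le1-2t,\\ B(\delta),&\delta\ge1-2t,\end{cases}
\end{equation}
where $B(\theta):=\frac12\big((1+\theta)\log(1+\theta)+(1-\theta)\log(1-\theta)\big)$.

When $x$ is fixed, we write $p_c=pr(c|x)$, $q_c=q(c|x)$, $\pi_c=\pi(c|x)$ and $c_*=c_*^x$. We also write $a=q_{c_*}$ for the model probability of the Bayes class.

\section{Relationship between Error Mismatch and KL-Divergence}\label{sec:kl}

\subsection{From a Local Condition to a Global Bound}

For positive weights $\omega_c$, Jensen's inequality gives
\begin{equation}\label{eq:var}
\sum_cq_c\omega_c\le1\quad\Longrightarrow\quad\sum_cp_c\log\frac{p_c}{q_c}\ge\sum_cp_c\log\omega_c.
\end{equation}
By the chain rule, $D$ is at least the $pr(x)$-average of the local divergences, with equality if $q(x)=pr(x)$.

\begin{lemma}\label{lem:local}
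Let $\alpha\ge1$ and $0<\beta\le1$. Suppose that, for every $x$,
\begin{equation}\label{eq:S}
S:=a\,\alpha^{1-\pi_{c_*}}+\beta\sum_{c\ne c_*}q_c\,\alpha^{-\pi_c}\le1.
\end{equation}
Then $E_*\le t$ implies $D\ge\Delta\log\alpha+t\log\beta$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:var} with $\omega_{c_*}=\alpha^{1-\pi_{c_*}}$ and $\omega_c=\beta\alpha^{-\pi_c}$ otherwise. The local divergence is at least $\Delta(x)\log\alpha+(1-p_{c_*})\log\beta$. Average over $x$ and use $\log\beta\le0$.
\end{proof}

\subsection{The Bound Function}

For an integer $K\ge1$ and $\delta\ge0$, define
\begin{equation}\label{eq:F}
F_K(\delta):=\max_{0\le\theta<1}\big[\delta\log(1+\theta)+t\log(1-\theta\rho)\big],
\qquad\rho:=\max(\theta,1/K).
\end{equation}
The objective is concave in $\theta$, with a corner at $1/K$ if $K\ge2$. Differentiation gives four segments:
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|c|c|c}
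&\text{range of }\delta&\text{maximizer }\theta&F_K(\delta)\\\hline
\text{I}&[0,\frac tK]&0&0\\
\text{II}&[\frac tK,\frac t{K-1}]&\frac{K\delta-t}{\delta+t}&\delta\log\frac{(K+1)\delta}{\delta+t}+t\log\frac{(K+1)t}{K(\delta+t)}\\
\text{III}&[\frac t{K-1},\frac{2t}{K-1}]&\frac1K&\delta\log(1+\frac1K)+t\log(1-\frac1{K^2})\\
\text{IV}&[\frac{2t}{K-1},\infty)&\frac{\delta}{\delta+2t}&(\delta+2t)B\big(\frac\delta{\delta+2t}\big)
\end{array}
\]
For $K=1$, segment II covers all $\delta\ge t$, and segments III and IV are absent. The function $F_K$ is continuous, and it is strictly increasing for $\delta\ge t/K$.

\section{Refined Bounds for Deterministic Decoders}\label{sec:det}

\begin{theorem}\label{thm:det}
Let $k\ge1$ be an integer.

(a) For every $N$ and every pair $(pr,q)$ with $E_*\le t$, beam search of width $k$ satisfies $D\ge F_k(\Delta)$.

(b) Let $\kappa<k+1$, $t/k\le\delta\le1-2t$ and $\epsilon>0$. For all sufficiently large $N$, every deterministic decoder with budget $\kappa$ has a pair $(pr,q)$ with
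\[
E_*=t,\qquad D=F_k(\delta),\qquad\Delta\ge\delta-\epsilon.
\]
\end{theorem}

Thus backtracking, look-ahead and best-first search cannot improve the deterministic worst case. We prepare the proof with two lemmas. The first is an elementary survival property of beam search (cf.\ \cite{cooper}).

\begin{lemma}\label{lem:beam}
If beam search of width $k$ outputs $\hat c$, then $a\le1/(k+1)$ or $q_{\hat c}\ge a$.
\end{lemma}
\begin{proof}
If $c_*$ survives, then $q_{\hat c}\ge a$. Otherwise, its first pruned prefix and $k$ other prefixes of the same length each have probability at least $a$.
\end{proof}

The second lemma concerns models that hide a probable sequence in one of $M$ branches. Fix $M\ge1$ and distinct binary words $b_1,\dots,b_M$ of length $m=\lceil\log_2M\rceil$. Let $0\le\ell\le\sqrt N$ be an integer. Draw an independent fair bit $\sigma(w)$ for \emph{every} prefix with $m\le|w|<N-\ell$. For a fixed observation, define the model $q^{0}$ as follows:
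\begin{itemize}
\item The first $m$ symbols are uniform on $\{b_1,\dots,b_M\}$, with next-symbol distributions that do not depend on $\sigma$.
\item A prefix with $m\le|w|<N-\ell$ is followed by $\sigma(w)$ with probability one.
\item A prefix with $|w|\ge N-\ell$ is followed by a fair bit.
\end{itemize}
Let $z_j$ be the word of length $N-\ell$ obtained from $b_j$ by following $\sigma$. The model $q^{j}$ equals $q^{0}$, except that every prefix beginning with $z_j$ is followed by $0$. It gives probability $1/M$ to $c_j:=z_j0^\ell$ and at most $2^{-\ell}/M$ to every other class.

A run of a decoder \emph{reaches} branch $j$ if it queries or outputs a word beginning with $z_j$. With the same random choices, the runs on $q^{0}$ and $q^{j}$ agree until branch $j$ is reached. Hence, for every $\sigma$,
\begin{equation}\label{eq:couple}
\Pr(\text{output }c_j\text{ on }q^{j})\le\Pr(\text{reach }j\text{ on }q^{0}).
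\end{equation}

\begin{lemma}\label{lem:hidden}
Suppose that a decoder makes $Q$ queries and reaches $R$ branches on $q^{0}$. Averaging over $\sigma$ and over its random choices,
\[
\mathbb ER\le(1+o(1))\,\frac{\mathbb EQ+1}{N}\qquad(N\to\infty),
\]
where the $o(1)$ term depends only on $M$ and $N$.
\end{lemma}
\begin{proof}
Put $n=N-m-\ell$ and $d=\lfloor\sqrt N\rfloor$. Regard each query and the output as a step. A word can begin with some $z_j$ only if each of its $n$ prefixes of lengths $m,\dots,N-\ell-1$ is followed in the word by its bit $\sigma$. Call a step \emph{lucky} if it reaches a branch although at least $d$ of these prefixes have not been queried.

On $q^{0}$, a query reveals at most its own bit. Given the past, a step is therefore lucky with probability at most $2^{-d}$. If branch $j$ is reached in a step that is not lucky, more than $n-d$ words beginning with $b_j$ have been queried. These sets of queries are disjoint for different $j$. Consequently,
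\[
\mathbb ER\le\frac{\mathbb EQ}{n-d}+2^{-d}(\mathbb EQ+1).
\]
The claim follows from $N/(n-d)\to1$ and $N2^{-d}\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Put $K=k$.

(a) Fix $\theta\in[0,1)$, and let $\alpha=1+\theta$ and $\beta=1-\theta\rho$. We verify \eqref{eq:S}. If $\hat c=c_*$, then $S=a+\beta(1-a)\le1$. If $a\le1/(k+1)$, then $\rho\ge1/k$ gives
\[
S\le a\alpha+\beta(1-a)=1+\theta\big(a-\rho(1-a)\big)\le1.
\]
By Lemma~\ref{lem:beam}, the remaining case has $\hat c\ne c_*$ and $q_{\hat c}\ge a$. Here $a\le1/2$, and $\beta/\alpha\le1-\theta$ gives
\[
S\le a(\alpha+\beta/\alpha)+\beta(1-2a)\le1.
\]
Apply Lemma~\ref{lem:local} and maximize over $\theta$.

(b) Let $\theta$ be the maximizer in \eqref{eq:F}. We use three observations and set $q(x)=pr(x)$.

\emph{The observation $x_1$ causes search errors.} Take $M=K+1$ and $\ell=\lfloor\sqrt N\rfloor$. For large $N$, Lemma~\ref{lem:hidden} gives $\mathbb ER<M$. Hence, for some $\sigma$, some branch $j$ is not reached. Use the model $q^{j}$, so that $\pi_{c_j}=0$ by \eqref{eq:couple}. Define the true posterior by
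\[
p_{c_j}=\lambda:=\frac{1+\theta}{K+1},\qquad p_c=\Big(1-\frac\theta K\Big)q^{j}_c\quad(c\ne c_j).
\]
The Bayes class is $c_j$. The local divergence is $\lambda\log(1+\theta)+(1-\lambda)\log(1-\theta/K)$, and
\begin{equation}\label{eq:x1}
\Delta(x_1)\ge\lambda(1-\pi_{c_j})-2^{-\ell}.
\end{equation}

\emph{The observation $x_2$ causes model errors}, as in \cite{yang}. Let the model be uniform on two classes $c',c''$, named so that $\pi_{c'}\le\pi_{c''}$. Set $p_{c'}=(1+\theta)/2$ and $p_{c''}=(1-\theta)/2$. The local divergence is
\[
B(\theta)=\theta\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta^2).
\]
A deterministic decoder has $\pi_{c'}=0$, so $\Delta(x_2)\ge\theta$.

\emph{At $x_3$}, the true and model posteriors are the same point mass.

It remains to choose $pr(x)$. Split $t=t_1+t_2$ by
\[
(t_1,t_2)=\begin{cases}(t,\,0)&\text{in segment II},\\
\big(2t-(K-1)\delta,\ (K-1)\delta-t\big)&\text{in segment III},\\
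(0,\,t)&\text{in segment IV}.\end{cases}
\]
Set $pr(x_1)=t_1/(1-\lambda)$ and $pr(x_2)=2t_2/(1-\theta)$. Substituting the maximizer shows, in each segment, that
\begin{equation}\label{eq:sum}
pr(x_1)\lambda+pr(x_2)\theta=t_1\frac{1+\theta}{K-\theta}+t_2\frac{2\theta}{1-\theta}=\delta.
\end{equation}
Thus $pr(x_1)+pr(x_2)=\delta+t_1+2t_2\le1$, and $x_3$ receives the remaining probability. We obtain $E_*=t$, $\Delta\ge\delta-2^{-\ell}$ and
\[
D=\delta\log(1+\theta)+t_1\log(1-\theta/K)+t_2\log(1-\theta^2).
\]
This equals $F_K(\delta)$, because $t_1>0$ only if $\theta\le1/K$, and $t_2>0$ only if $\theta\ge1/K$.
\end{proof}

For low Bayes error, this determines where the whole bound \eqref{eq:yang} remains valid.

\begin{corollary}\label{cor}
Let $k\ge2$ and $t\le0.1$. Beam search of width $k$ satisfies $D\ge h(\Delta)$ whenever $E_*\le t$ and $\Delta\ge2t/(k-1)$. If $0<\delta<2t/(k-1)$ and $N$ is large, every deterministic decoder with budget $k$ has a pair with $E_*=t$, $\Delta\ge\delta$ and $D<h(\delta)$.
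\end{corollary}
\begin{proof}
For $\Delta\le1-2t$, the first claim is segment IV. Otherwise $\Delta>0.8$. Fix $\theta\in[0.8,1)$. If $\hat c\ne c_*$, put $\omega_{c_*}=1+\theta$ and $\omega_{\hat c}=1-\theta$. Let all other weights be $\sqrt{1-\theta^2}$, including $\omega_{c_*}$ if $\hat c=c_*$. The condition in \eqref{eq:var} is immediate if $q_{\hat c}\ge a$. If not, Lemma~\ref{lem:beam} gives $a\le1/3$, and
\[
\sum_cq_c\omega_c\le\tfrac13\big(1+\theta+2\sqrt{1-\theta^2}\big)\le1.
\]
Averaging \eqref{eq:var} gives $D\ge\frac12\log(1-\theta^2)+\frac\Delta2\log\frac{1+\theta}{1-\theta}$. Letting $\theta\to\Delta$ yields $D\ge B(\Delta)$.

For the second claim, $h(\delta)$ is the maximum in \eqref{eq:F} with $\rho$ replaced by $\theta$. Its unique maximizer $\delta/(\delta+2t)$ lies in $(0,1/k)$, so $F_k(\delta)<h(\delta)$. Choose $\delta'>\delta$ in $[t/k,1-2t]$ with $F_k(\delta')<h(\delta)$, and apply Theorem~\ref{thm:det}(b) to $\delta'$.
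\end{proof}

\section{Refined Bounds for Randomized Decoders}\label{sec:rand}

\begin{theorem}\label{thm:rand}
Let $k\ge1$ be an integer and $K=2k-1$.

(a) Suppose that $k=1$ or $k\ge5$, and let $\delta>t/K$. For every $N$, there is a randomized decoder, keeping at most $k$ prefixes of each length, for which $E_*\le t$ and $D\le F_K(\delta)$ imply $\Delta\le\delta/2$.

(b) For every $k$, every $N$ and every $\delta>t/K$, there is such a decoder for which $E_*\le t$ and $D=0$ imply $\Delta\le\delta/2$.

(c) Let $k$ be arbitrary, $t/K\le\delta\le1-2t$ and $\epsilon>0$. For all sufficiently large $N$, every randomized decoder with budget $k$ has a pair $(pr,q)$ with
\[
E_*=t,\qquad D=F_K(\delta),\qquad\Delta\ge\delta/2-\epsilon.
\]
\end{theorem}

By Theorem~\ref{thm:det}, for $t/K\le\delta\le1-2t$ the worst-case mismatch of beam search with width $2k-1$ at divergence $F_K(\delta)$ is $\delta$. For $k=1$ and $k\ge5$, the randomized optimum is therefore exactly half of it. For exact models, $k$ randomized hypotheses are worth $4k-2$ deterministic ones.

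The proof uses three lemmas. Fix $\theta\in(0,1)$ and put
\[
\rho=\max(\theta,1/K),\quad\nu=\min(\theta,1/K),\quad
\alpha=(1+\theta)^2,\quad\gamma=\theta\rho,\quad\beta=1-\gamma.
\]
For $a\in(0,1]$, write $u=(1-a)/a$ and define
\begin{align*}
f(a)&:=1-\frac{\log(1+\nu u/K)}{2\log(1+\nu)},\\
g(a)&:=\sup\Big\{\sum_{j=1}^Mf(a_j):\ M\ge0,\ a_j>0,\ \sum_{j=1}^Ma_j\le a\Big\},\\
s(a)&:=\min(1,g(a)).
\end{align*}
Set $g(0)=s(0)=0$. By construction, $g$ is nonnegative, nondecreasing and superadditive, and $s\ge f$. Our decoder will keep a sequence of model probability $a$ with probability $s(a)$. The first lemma shows that this fits the budget.

\begin{lemma}\label{lem:g}
We have $g(1)=k$, and $s(a)=1$ for $a\ge1/k$. Moreover, for all $a\in(0,1]$,
\begin{equation}\label{eq:single}
\alpha^{1-s(a)}\le1+\gamma u.
\end{equation}
\end{lemma}
\begin{proof}
Since $f(1/(2k))=1/2$, we have $g(1/k)\ge1$ and $g(1)\ge k$.

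The function $f$ is increasing. It is also concave: $1+\nu u/K=A+A'/a$ with $A,A'>0$, and the second derivative of $\log(A+A'/a)$ is $a^{-2}-A^2(Aa+A')^{-2}\ge0$. For $g(1)\le k$, it thus suffices to show $Mf(1/M)\le k$ for all integers $M\ge1$. With $r=2-2k/M$, this reads
\begin{equation}\label{eq:M}
(1+\nu)^r\le1+\nu\,\frac{M-1}K.
\end{equation}
Because $M$ is an integer,
\begin{equation}\label{eq:int}
\frac{M-1}K-r=\frac{(M-2k)(M-2k+1)}{KM}\ge0.
\end{equation}
For $r\le0$, \eqref{eq:M} is trivial. For $0<r\le1$, it follows from \eqref{eq:int} and $(1+\nu)^r\le1+r\nu$. For $1<r<2$, we have $M>2k$ and
\[
(1+\nu)^r\le(1+\nu)\big(1+(r-1)\nu\big)=1+\nu\big(r+(r-1)\nu\big).
\]
Here $(r-1)\nu\le(M-2k)/(KM)$, so \eqref{eq:int} again gives \eqref{eq:M}.

Let $y=1-s(a)\in[0,1]$. From $s\ge f$ we get $(1+\nu)^{2y}\le1+\nu u/K$. If $\theta\le1/K$, this is \eqref{eq:single}. Otherwise $\nu=1/K<\theta$ and $\gamma=\theta^2$. The function
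\[
\frac{(1+\zeta)^{2y}-1}{\zeta^2}=2y\int_0^1(1+\zeta v)^{2y-2}\Big(v+\frac1\zeta\Big)dv
\]
is nonincreasing in $\zeta>0$. It is at most $u$ at $\zeta=\nu$, and hence at $\zeta=\theta$.
\end{proof}

The second lemma realizes these probabilities from left to right. It applies the rounding of \cite{crisan} to the nonlinear weights $g$.

\begin{lemma}\label{lem:round}
A search that keeps at most $k$ prefixes of each length can produce a list $L\subseteq\mathcal V^N$ with $|L|\le k$ and
\[
\Pr(c\in L)=s(q_c),\qquad\Pr(c,c'\in L)\le s(q_c)s(q_{c'})\quad(c\ne c').
\]
\end{lemma}
\begin{proof}
Give each prefix $w$ the weight $g(q(w|x))$. By superadditivity, its children have at most this total weight. Add a dummy child for the remainder, and replace each branching by successive binary splits. In the resulting tree, weights are additive and the root has weight $k$.

A node of weight $\mu$ with fractional part $\phi$ will receive $\lfloor\mu\rfloor+\xi$ tokens, where $\xi\in\{0,1\}$ has mean $\phi$. The root receives $k$ tokens. At a split whose children have fractional parts $\phi_1,\phi_2$, use fresh randomness as follows.
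\begin{itemize}
\item Suppose that $\phi_1+\phi_2=\phi$. If $\xi=0$, set $\xi_1=\xi_2=0$. If $\xi=1$, choose child $i$ with probability $\phi_i/\phi$, and set only its bit to $1$.
\item Suppose that $\phi_1+\phi_2=1+\phi$. If $\xi=1$, set $\xi_1=\xi_2=1$. If $\xi=0$, choose child $i$ with probability $(1-\phi_i)/(1-\phi)$, and set only its bit to $0$.
\end{itemize}
In both cases, tokens are conserved and $\mathbb E\xi_i=\phi_i$. Only prefixes that hold a token need to be queried. Let $L$ consist of the complete sequences that hold a token. Then $\Pr(c\in L)=s(q_c)$.

The pair inequality is trivial if either weight is at least $1$. Otherwise, the membership indicators are the bits $\xi_c,\xi_{c'}$ of the two leaves. At the split that separates them, either $\xi_1\xi_2=0$ always or $(1-\xi_1)(1-\xi_2)=0$ always. Hence $\operatorname{Cov}(\xi_1,\xi_2)\le0$. At every split, the conditional mean of a child's bit is a nondecreasing affine function of its parent's bit. Given $(\xi_1,\xi_2)$, the two leaf bits are therefore independent, with means that are nondecreasing affine functions of $\xi_1$ and $\xi_2$, respectively. It follows that $\operatorname{Cov}(\xi_c,\xi_{c'})\le0$.
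\end{proof}

The third lemma controls the case in which a search error and a model error can occur at the same observation.

\begin{lemma}\label{lem:both}
Let $k\ge5$, $0<a\le1/k$ and $y=1-s(a)$. Then
\[
\alpha-1-\beta+\beta\alpha^{y^2-1}\le\gamma u.
\]
\end{lemma}
\begin{proof}
Write $s=s(a)$. Since $\theta\le\rho$,
\begin{equation}\label{eq:G}
G:=\alpha-1-\gamma u=\theta(2+\theta-\rho u)\le\theta\big(2-(u-1)\rho\big).
\end{equation}
By \eqref{eq:single}, $\alpha^{y^2}\le(1+\gamma u)^y\le1+y\gamma u$. Substituting this and multiplying by $\alpha$ reduces the claim to
\[
G(\alpha-\beta)\le\beta\gamma us.
\]
We may assume $G>0$. We have $\alpha-\beta=\theta(2+\theta+\rho)\le2\rho(1+\rho)$ and $\beta\ge1-\rho^2$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
2G/\theta\le(1-\rho)us.
\end{equation}

First let $u\ge K$, so that $u\ge9$. Then \eqref{eq:G} and $G>0$ give $\theta\le\rho<1/4$. By \eqref{eq:single},
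\[
G\le\alpha-\alpha^{1-s}\le s\alpha\log\alpha\le2\theta\alpha s.
\]
Hence $2G/\theta\le\frac{25}4s\le\frac{27}4s\le(1-\rho)us$.

Now let $k-1\le u\le K$. By \eqref{eq:G}, inequality \eqref{eq:goal} follows from $(1-\rho)us+2(u-1)\rho\ge4$. The coefficient of $\rho$ on the left is $2(u-1)-us\ge0$. We may thus replace $\rho$ by $1/K$, which leaves
\begin{equation}\label{eq:quad}
(k-1)us+u\ge4k-1.
\end{equation}
We use two lower bounds on $s$:
\begin{equation}\label{eq:lin}
s\ge2-\frac{2u+1}K,\qquad s\ge1-\frac{ku}{K^2}.
\end{equation}
The first follows from $g(a)\ge2f(a/2)$ and $\log(1+\nu\zeta)\le\zeta\log(1+\nu)$, with $\zeta=(2u+1)/K\ge1$. The second follows from $\nu\le1/K$ and
\begin{equation}\label{eq:f}
1-f(a)\le\frac{(1+\nu)u}{2K},
\end{equation}
which holds for all $a$ and $k$ because $\log(1+\nu)\ge\nu/(1+\nu)$.

Insert the first bound of \eqref{eq:lin} into \eqref{eq:quad} on $[k-1,k+1]$, and the second on $[k+1,K]$. On each interval the left side becomes a concave function of $u$, so it suffices to check the endpoints. At $u=k+1$, both bounds in \eqref{eq:lin} are at least $5/9$. The values at $u=k-1$, $u=k+1$ and $u=K$ are thus at least
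\[
k^2-k,\qquad\tfrac59(k^2-1)+k+1,\qquad k^2,
\]
respectively. Each is at least $4k-1$ for $k\ge5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rand}]
(a) Let $\theta\in(0,1)$ be the maximizer for $F_K(\delta)$. The decoder computes the list $L$ of Lemma~\ref{lem:round}. By Lemma~\ref{lem:g}, this list always contains the set $H:=\{c:q_c\ge1/k\}$.
\begin{itemize}
\item If $H\ne\emptyset$, the decoder outputs $c\in H$ with probability $\pi_c=\max\big(0,\log_\alpha(q_c/\tau)\big)$, where $\tau>0$ makes these probabilities sum to one.
\item If $H=\emptyset$, it ranks classes by model probability, breaking ties in a fixed order, and outputs the best member of $L$. If $L$ is empty, the output is arbitrary.
\end{itemize}
It suffices to verify \eqref{eq:S}. Indeed, Lemma~\ref{lem:local} then gives
\[
2\Delta\log(1+\theta)+t\log\beta\le D\le F_K(\delta)=\delta\log(1+\theta)+t\log\beta.
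\]
We may assume $a>0$, since otherwise $S\le\beta$. Put $y=1-s(a)$.

\emph{Case 1: $k=1$, or $H=\emptyset$ and $c_*$ is ranked first.} The decoder outputs $c_*$ whenever $c_*\in L$, so $\pi_{c_*}\ge s(a)$. By \eqref{eq:single},
\[
S\le a(1+\gamma u)+\beta(1-a)=1.
\]

\emph{Case 2: $c_*\in H$.} Let $n$ classes have $\pi_c>0$, and let $\mu$ be their total model probability. For these classes, $q_c=\tau\alpha^{\pi_c}$. The arithmetic--geometric mean inequality gives $\mu\ge n\tau\alpha^{1/n}$. The function $n\mapsto n\alpha^{1/n}$ is convex, so at positive integers it lies on or above the line through its values at $1$ and $2$. Hence
\[
n\alpha^{1/n}\ge\alpha+(n-1)(2\sqrt\alpha-\alpha)=\alpha+(n-1)(1-\theta^2)\ge\alpha+(n-1)\beta.
\]
Also $a\alpha^{-\pi_{c_*}}\le\tau$. Therefore
\[
S=(\alpha-\beta)a\alpha^{-\pi_{c_*}}+\beta\sum_cq_c\alpha^{-\pi_c}
\le(\alpha-\beta)\tau+\beta(n\tau+1-\mu)\le\mu+\beta(1-\mu)\le1.
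\]

\emph{Case 3: all other situations.} Here $k\ge5$, $a<1/k$, and some class $c'\ne c_*$ has $q_{c'}\ge a$. Let $P$ be the probability that the output has model probability at least $a$. If $H\ne\emptyset$, then $P=1$. Otherwise, Lemma~\ref{lem:round} gives
\[
P\ge\Pr(c_*\in L\text{ or }c'\in L)\ge1-\big(1-s(a)\big)\big(1-s(q_{c'})\big)\ge1-y^2.
\]
Using $\alpha\ge\beta$ and the subadditivity of $\zeta\mapsto1-\alpha^{-\zeta}$, we obtain
\begin{align*}
S&\le a\alpha+\beta(1-a)-\beta a\sum_{c:\,q_c\ge a}(1-\alpha^{-\pi_c})\\
&\le a\alpha+\beta(1-a)-\beta a(1-\alpha^{-P})\\
&\le1+a\big(\alpha-1-\beta+\beta\alpha^{y^2-1}-\gamma u\big).
\end{align*}
Lemma~\ref{lem:both} gives $S\le1$.

(b) Lemmas~\ref{lem:g} and~\ref{lem:round} hold for every $k$. Output the most probable member of $L$. Since $D=0$, this output is a Bayes class whenever $c_*\in L$. By \eqref{eq:f},
\[
\Delta(x)\le a\big(1-f(a)\big)\le\frac{(1+\nu)(1-a)}{2K}.
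\]
Hence $\Delta\le(1+\nu)t/(2K)$, which is at most $\delta/2$ if $\theta$ is chosen small enough.

(c) Use the three observations from the proof of Theorem~\ref{thm:det}(b), now with $K=2k-1$ and $M=2k$. Lemma~\ref{lem:hidden} gives $\mathbb ER\le k+o(1)$. For some $\sigma$ and $j$, branch $j$ is therefore reached with probability at most $\frac12+o(1)$. By \eqref{eq:couple} and \eqref{eq:x1}, $\Delta(x_1)\ge\lambda/2-o(1)$.

At $x_2$, the condition $\pi_{c'}\le\pi_{c''}$ limits the accuracy to $1/2$, so $\Delta(x_2)\ge\theta/2$. Equation \eqref{eq:sum} now gives $\Delta\ge\delta/2-o(1)$. The values of $E_*$ and $D$ are computed as before.
\end{proof}

\section{Refined Bounds with Constraints on the Average Effort}\label{sec:avg}

A budget applies to every observation, although most observations are easy when $E_*$ is low. We therefore also consider the \emph{average effort} $W$: the expected number of queries under $pr(x)$, divided by $N$. Call a pair $(pr,q)$ \emph{admissible} if $q=pr$ and $E_*\le t$.

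\begin{theorem}\label{thm:avg}
Let $0<\delta\le t$.

(a) For every $N$, some randomized decoder has $\Delta\le\delta$ and $W\le1+\frac{t^2}{4\delta}+t$ on all admissible pairs.

(b) For all sufficiently large $N$, every decoder with $\Delta\le\delta$ on all admissible pairs has $W\ge1+\frac{t^2}{4\delta}-2t$ on one of them.
\end{theorem}
\begin{proof}
(a) Put $r=\delta/t$. Draw a threshold $T\in(0,1]$ with
\[
\Pr(T\le\zeta)=\max\Big(0,\,1+r-\frac r\zeta\Big)\le\frac{(1+r)^2}{4r}\,\zeta\qquad(0<\zeta\le1).
\]
The upper bound is the arithmetic--geometric mean inequality. Keep all prefixes with $q(w|x)\ge T$, and output the most probable surviving sequence, if there is one. Then $\Delta(x)\le a\Pr(T>a)\le r(1-a)$, so $\Delta\le\delta$.

At each length, the prefixes other than that of $c_*$ have total probability at most $1-a$. The expected number of kept prefixes is thus at most $1+(1+r)^2(1-a)/(4r)$. Averaging over $x$ gives
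\[
W\le1+\frac{(t+\delta)^2}{4\delta}\le1+\frac{t^2}{4\delta}+t.
\]

(b) Choose an integer $M\ge1$ with $|M-t/(2\delta)|\le1/2$. We use the models of Lemma~\ref{lem:hidden} at two observations. The first has probability $1-t$ and the model $q^{0}$ with one branch and $\ell=0$, which is a point mass. The second has probability $t$ and one of $q^{0},\dots,q^{M}$, with $M$ branches and $\ell=\lfloor\sqrt N\rfloor$. With $pr=q$, all these pairs are admissible.

Average over the hidden bits. Let $s_1$ be the probability of the correct output at the first observation. Let $s_2=\mathbb ER/M$ for the run on $q^{0}$ at the second. Some branch $j$ is reached with probability at most $s_2$. The guarantee for $q^{j}$ and \eqref{eq:couple} imply
\[
(1-t)(1-s_1)+\frac tM(1-s_2)\le\delta+2^{-\ell}.
\]
For the pairs that use $q^{0}$, Lemma~\ref{lem:hidden} then gives
\begin{align*}
\mathbb EW&\ge(1-t)s_1+tMs_2-o(1)\\
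&\ge1-t+tM-\delta M^2-o(1)\\
&=1-t+\frac{t^2}{4\delta}-\delta\Big(M-\frac t{2\delta}\Big)^2-o(1).
\end{align*}
The squared term contributes at most $\delta/4\le t/4$. For large $N$, some choice of the bits therefore has the claimed effort.
\end{proof}

For example, take an exact model, $t=1\%$ and a permitted mismatch of $0.01\%$. For long sequences, the smallest sufficient integer budget is $100$ for deterministic decoders and $26$ for randomized decoders. The optimal average effort lies between $1.23$ and $1.26$.

\section{Conclusion}

We determined how far the bound of \cite{yang} extends from exact maximization to black-box decoding of long sequences, for $t\le1/3$ and mismatches up to $1-2t$. With budget $k\ge2$, deterministic decoders can keep it from mismatch $2t/(k-1)$ on, and below this point beam search attains the best possible replacement. For $k=1$ and $k\ge5$, the randomized optimum is half the mismatch of beam search with width $2k-1$. For exact models, the average effort is determined up to an additive $3t$.

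One case remains open. For $k\in\{2,3,4\}$, we proved the randomized lower bound over the whole range, but matched it only at $D=0$.

\begin{thebibliography}{99}
\bibitem{ney} H. Ney, ``On the relationship between classification error bounds and training criteria in statistical pattern recognition,'' in \emph{Proc. IbPRIA}, 2003.
\bibitem{nussbaum} M. Nussbaum-Thom, E. Beck, T. Alkhouli, R. Schl\"uter, and H. Ney, ``Relative error bounds for statistical classifiers based on the $f$-divergence,'' in \emph{Proc. Interspeech}, 2013.
\bibitem{schlueter} R. Schl\"uter, M. Nussbaum-Thom, E. Beck, T. Alkhouli, and H. Ney, ``Novel tight classification error bounds under mismatch conditions based on $f$-divergence,'' in \emph{Proc. IEEE Information Theory Workshop}, 2013.
\bibitem{yang} Z. Yang, V. Eminyan, R. Schl\"uter, and H. Ney, ``Refined statistical bounds for classification error mismatches with constrained Bayes error,'' arXiv:2409.01309, 2024.
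\bibitem{yang2} Z. Yang, V. Eminyan, R. Schl\"uter, and H. Ney, ``Classification error bound for low Bayes error conditions in machine learning,'' arXiv:2501.15977, 2025.
\bibitem{lowerre} B. T. Lowerre, ``The Harpy speech recognition system,'' Ph.D. dissertation, Carnegie Mellon University, 1976.
\bibitem{stahlberg} F. Stahlberg and B. Byrne, ``On NMT search errors and model errors: Cat got your tongue?'' in \emph{Proc. EMNLP-IJCNLP}, 2019.
\bibitem{trauger} J. Trauger and A. Tewari, ``On next-token prediction in LLMs: How end goals determine the consistency of decoding algorithms,'' arXiv:2505.11183, 2025.
\bibitem{higuera} C. de la Higuera and J. Oncina, ``Computing the most probable string with a probabilistic finite state machine,'' in \emph{Proc. FSMNLP}, 2013.
\bibitem{cooper} A. F. Cooper et al., ``Estimating near-verbatim extraction risk in language models with decoding-constrained beam search,'' arXiv:2603.24917, 2026.
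\bibitem{he} Q. He, Y. Huang, Y. Cheng, Y. Chen, and Y. Liang, ``Provable test-time scaling for beam search in LLM reasoning,'' arXiv:2609.38672, 2026.
\bibitem{kool} W. Kool, H. van Hoof, and M. Welling, ``Stochastic beams and where to find them: The Gumbel-top-$k$ trick for sampling sequences without replacement,'' in \emph{Proc. ICML}, 2019.
\bibitem{yao} A. C.-C. Yao, ``Probabilistic computations: Toward a unified measure of complexity,'' in \emph{Proc. FOCS}, 1977.
\bibitem{crisan} D. Crisan and T. Lyons, ``Minimal entropy approximations and optimal algorithms,'' \emph{Monte Carlo Methods and Applications}, vol.~8, 2002.
\bibitem{srinivasan} A. Srinivasan, ``Distributions on level-sets with applications to approximation algorithms,'' in \emph{Proc. FOCS}, 2001.
\bibitem{vovk} V. Vovk, ``Aggregating strategies,'' in \emph{Proc. COLT}, 1990.
\bibitem{littlestone} N. Littlestone and M. K. Warmuth, ``The weighted majority algorithm,'' \emph{Information and Computation}, vol.~108, 1994.
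\end{thebibliography}

\end{document}
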